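# Optimal Rates and Exact Consistency Thresholds for Regularized Maximum Mean Discrepancy Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized maximum mean discrepancy (MMD) measures variable importance by a vector of optimized weights. The accelerated estimator of these weights is known to be consistent in fixed dimension when more than eight moments are finite. This paper sharpens that theorem in three ways. First, we find the minimax rate in every dimension $p$, with no assumption on the two distributions. Second, for sparse alternatives that first differ in moments of order $k$, we give necessary and sufficient conditions for consistency as $p$ grows. For sparse weights the transition occurs at sample size of order $p^{k-1}\log p$, with an explicit constant. Consistency uniformly in the tuning parameter holds exactly when the sample size is of larger order than $p^{k-1/2}$. Third, we construct an estimator of the same weights that keeps the minimax rate and is uniformly consistent once the sample size is of larger order than $\log p$. No estimator can weaken this condition.

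## 1 Introduction

The maximum mean discrepancy (Gretton et al., 2012) compares two distributions through a kernel. When each variable carries its own weight in the kernel, the weights that make the discrepancy large indicate where the distributions differ (Sutherland et al., 2017). The paper *Regularized Maximum Mean Discrepancy for Variable Selection*, cited below as RMMD, places the weights on a simplex, adds a ridge penalty with parameter $\lambda$, and accelerates the computation by linearizing the MMD. Its Theorem 1 states that the resulting estimator $\widehat{\mathbf w}_\lambda$ converges in probability to its population version $\mathbf w^*_\lambda$.

**Motivation.** That theorem fixes $p$ and $\lambda$ and states no rate. It assumes comparable sample sizes, more than eight moments, and a kernel profile with bounded derivative. This excludes the Laplacian kernel, as well as the Cauchy data in the experiments of RMMD. Moreover, for a sparse alternative in high dimension, a fixed $\lambda$ gives nearly uniform weights. Informative weights require $\lambda\to0$, and their error should be measured relative to their size.

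**Our approach.** The weights are the Euclidean projection of a score vector onto a simplex. For sparse alternatives we expand the whole score vector in $\ell_2$ norm into a sparse signal and explicit chi-square-type noise. Projections are nonexpansive, so this one expansion describes the weights for every $\lambda$. It also shows which noise a better estimator must remove.

**Related work.** Apart from RMMD, two papers are closest to ours. Liu & Ruan (2020) study weighted kernel discrepancies by Fourier methods, as we do. They recover pure interactions of order $k$ from about $p^{2(k-1)}\log p$ observations, using an $\ell_1$ kernel and noise independent of the signal. Yan & Zhang (2023) show that, with bandwidth of order $p$, the moments detected by the MMD test depend on how the sample size grows with $p$. We follow them in classifying alternatives by moment order and in linearizing the kernel, an idea due to El Karoui (2010). Our leading noise term is a coordinatewise version of the statistic of Chen & Qin (2010).

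Wang et al. (2023) bound the power of MMD tests after subset selection. Mitsuzawa et al. (2023) study MMD-maximizing weights at the population level, and Zhu et al. (2025) prove consistency of coordinate weights derived from kernel regression. Minimax bounds for the value of the MMD are due to Tolstikhin et al. (2016) and Cribeiro-Ramallo et al. (2026). To our knowledge, neither a minimax rate nor a necessary condition for consistency was known for the regularized weights.

**Contributions.** **(a)** We determine the distribution-free minimax risk and show that $\widehat{\mathbf w}_\lambda$ attains it up to a constant (Theorem 1). **(b)** Our main result characterizes consistency in high dimension for tuning parameters of order at least $p^{-k-1}$, allowing noise that is correlated with the important variables (Theorem 2). **(c)** We give an estimator that lowers the sample size for uniform consistency from $p^{k-1/2}$ to the optimal order $\log p$ (Theorem 3).

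## 2 Methodology

### 2.1 Preliminary on regularized MMD

Let $\boldsymbol X_1,\dots,\boldsymbol X_n\sim\mathbf F$ and $\boldsymbol Y_1,\dots,\boldsymbol Y_m\sim\mathbf G$ be independent observations in $\mathbb R^p$, with $n,m,p\ge2$. The effective sample size $n_e=nm/(n+m)$ lies between $\min(n,m)/2$ and $\min(n,m)$. We write $\|\cdot\|$ for Euclidean and Hilbert norms. For a symmetric function $\varphi$, put

$$\mathbb U[\varphi]=\frac{\sum_{i\ne i'}\varphi(\boldsymbol X_i,\boldsymbol X_{i'})}{n(n-1)}+\frac{\sum_{j\ne j'}\varphi(\boldsymbol Y_j,\boldsymbol Y_{j'})}{m(m-1)}-\frac{2\sum_{i,j}\varphi(\boldsymbol X_i,\boldsymbol Y_j)}{nm}.$$

The weighted kernel is $f(\sum_rw_r(x_r-y_r)^2/\gamma)$, with bandwidth $\gamma>0$. Its derivative in $w_r$ at $\mathbf w=\mathbf 1_p$ is

$$\mathrm{df}_r(\boldsymbol x,\boldsymbol y)=\gamma^{-1}(x_r-y_r)^2f'(\|\boldsymbol x-\boldsymbol y\|^2/\gamma),\qquad \mathrm{df}_r(\boldsymbol x,\boldsymbol x)=0.$$

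Define the scores $\hat d_r=\mathbb U[\mathrm{df}_r]$ and $d_r=\mathbb E\hat d_r$. The accelerated estimator $\widehat{\mathbf w}_\lambda$ minimizes $-\hat{\mathbf d}^\top\mathbf w+\lambda\|\mathbf w\|^2$ over $\{\mathbf w\ge0:\sum_rw_r=p\}$. Its target $\mathbf w^*_\lambda$ solves the same problem with $\mathbf d$ in place of $\hat{\mathbf d}$.

### 2.2 Projection form of the weights

Let $\Pi_a$ be the Euclidean projection onto $\{\mathbf y\ge0:\sum_ry_r=a\}$. Completing the square gives

$$\widehat{\mathbf w}_\lambda=\Pi_p\big(\hat{\mathbf d}/(2\lambda)\big),\qquad \mathbf w^*_\lambda=\Pi_p\big(\mathbf d/(2\lambda)\big).\tag{1}$$

The map $\Pi_a$ is 1-Lipschitz. Its coordinates are $\Pi_a(\mathbf v)_r=(v_r-t)_+$, where the *threshold* $t$ solves $\sum_r(v_r-t)_+=a$ (Held et al., 1974; Duchi et al., 2008). In particular, sorting the scores yields the weights exactly.

### 2.3 Screened weights

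For a homogeneous polynomial $H$ of degree $k$ and a standard normal vector $\boldsymbol\xi$, define

$$\beta_r(k,H,\rho)=2^{k-1}|f^{(k)}(\rho)|\;\mathbb E\big[(\xi_r^2-1)H(\boldsymbol\xi)^2\big].\tag{2}$$

This is zero if $H$ does not involve variable $r$. Lemma 2 shows that (2) is the limit of the rescaled score. Algorithm 1 estimates this limit by thresholding median-of-means estimates (see Lugosi & Mendelson, 2019). Its last step protects against failure of the sparse model.

---

**Algorithm 1** Screened regularized MMD weights

**Require:** the samples, $\lambda$, and a fixed maximal order $\bar k$.

1. Set $M=\lceil8(\bar k+1)\log p\rceil$ and $\eta=(\log p/n_e)^{1/4}$. Split each sample into $M$ equal blocks, discarding the remainder.
2. For a multi-index $\alpha$, let $\hat D_\alpha$ be the median of the block means of $\boldsymbol X^\alpha$ minus the corresponding median for $\boldsymbol Y^\alpha$. Find the smallest $\hat k\le\bar k$ such that $|\hat D_\alpha|>\eta$ for some $|\alpha|=\hat k$.
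3. Set $\hat H(\mathbf u)=\sum_{|\alpha|=\hat k}\hat D_\alpha\mathbb 1(|\hat D_\alpha|>\eta)\mathbf u^\alpha/\alpha!$, $\hat\rho=\|\boldsymbol X_1-\boldsymbol X_2\|^2/\gamma$ and $\tilde d_r=\gamma^{-\hat k}\beta_r(\hat k,\hat H,\hat\rho)$. If any of these steps is undefined, set $\tilde{\mathbf d}=\hat{\mathbf d}$.
4. Let $\check{\mathbf d}$ be the projection of $\tilde{\mathbf d}$ onto the ball with center $\hat{\mathbf d}$ and radius $B/\sqrt{n_e}$, where $B$ is given in Assumption 1.

**Ensure:** $\check{\mathbf w}_\lambda=\Pi_p(\check{\mathbf d}/(2\lambda))$.

---

Computing the moments takes $O((n+m)p^{\hat k})$ operations, in addition to the $O((n+m)^2p)$ needed for $\hat{\mathbf d}$.

## 3 Theoretical Properties

### 3.1 Arbitrary distributions

**Assumption 1.** *$f$ is continuous on $[0,\infty)$ and differentiable on $(0,\infty)$, and $B=\sup_{x>0}x|f'(x)|<\infty$.*

For $p\ge3$, every continuous isotropic positive definite kernel satisfies Assumption 1. Indeed, restricting the kernel to $\mathbb R^3$ gives $f(x)=\int\frac{\sin(u\sqrt x)}{u\sqrt x}\,\mu_0(du)$ for a finite measure $\mu_0$ (Schoenberg, 1938). Differentiating under the integral then gives $B\le f(0)$.

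Let $B_-=\sup_{x>0}\{-xf'(x)\}$. This is positive for every nonconstant kernel, and equals $B$ when $f$ is nonincreasing.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) For all $\mathbf F,\mathbf G$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\widehat{\mathbf w}_\lambda-\mathbf w^*_\lambda\|\le\frac{3B\big(1+\sqrt{\log(1/\delta)}\big)}{\lambda\sqrt{n_e}}\quad\text{for all }\lambda>0.$$

*(ii) For every $\lambda>0$, with the infimum taken over all estimators,*

$$\frac1{24}\min\Big\{p,\frac{B_-}{\lambda\sqrt{n_e}}\Big\}\le\inf_{\bar{\mathbf w}}\sup_{\mathbf F,\mathbf G}\mathbb E\|\bar{\mathbf w}-\mathbf w^*_\lambda\|\le\sup_{\mathbf F,\mathbf G}\mathbb E\|\widehat{\mathbf w}_\lambda-\mathbf w^*_\lambda\|\le3\min\Big\{p,\frac{B}{\lambda\sqrt{n_e}}\Big\}.$$

Thus the conclusion of Theorem 1 of RMMD holds whenever $\lambda^2\min(n,m)\to\infty$, whatever the dimension, the tails, or the ratio $n/m$.

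### 3.2 Sparse alternatives in high dimension

From now on $p\to\infty$ and $n_e\to\infty$. The important variables are $S=\{1,\dots,s\}$, with $s$ fixed.

**Assumption 2.** *$\mathbf F$ and $\mathbf G$ are the laws of $(\boldsymbol U_1,\mathbf 0)+\boldsymbol Z$ and $(\boldsymbol U_2,\mathbf 0)+\boldsymbol Z$. The vectors $\boldsymbol U_1,\boldsymbol U_2\in\mathbb R^s$ are independent of $\boldsymbol Z$ and have fixed laws. Their moments agree at all orders below $k\ge1$, do not all agree at order $k$, and are finite up to order $\max(8,2k)$.*

**Assumption 3.** *$\boldsymbol Z$ has mean zero and covariance $\Sigma$, with $\Sigma_{rr}=\sigma^2$ for $r>s$ and a fixed $\sigma>0$. For a constant $C_0$ and an independent copy $\boldsymbol Z'$,*

$$\|\Sigma\|_{\rm op}\le C_0,\qquad\max_r\mathbb EZ_r^8\le C_0,\qquad\mathbb E\big(\|\boldsymbol Z-\boldsymbol Z'\|^2-2\operatorname{tr}\Sigma\big)^4\le C_0p^2.$$

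**Assumption 4.** *$f(x)=\int e^{-zx}\mu(dz)$ for a nonzero finite measure $\mu$ on $(0,\infty)$ with all moments finite. The bandwidth is deterministic, and $2\sigma^2p/\gamma\to\rho\in(0,\infty)$.*

Assumption 2 includes independent noise variables ($\boldsymbol Z_S=\mathbf 0$), and also allows dependence between $S$ and its complement. The three bounds in Assumption 3 hold for $\boldsymbol Z=\Gamma\boldsymbol\zeta$ when $\|\Gamma\|_{\rm op}$ is bounded and $\boldsymbol\zeta$ has independent standardized entries with bounded eighth moments (Bai & Silverstein, 2010, Lemma B.26). Assumption 4 covers the Gaussian and rational quadratic kernels at the scale of the median heuristic, and it implies Assumption 1.

Put

$$H(\mathbf u)=\frac{\mathbb E(\mathbf u^\top\boldsymbol U_1)^k-\mathbb E(\mathbf u^\top\boldsymbol U_2)^k}{k!},\qquad\beta_r=\beta_r(k,H,\rho),$$

so that $\beta_r=0$ for $r>s$. Gaussian integration by parts gives $\sum_r\mathbb E[(\xi_r^2-1)H^2]=2k\,\mathbb EH^2>0$, and hence $\max_r\beta_r>0$. Define the rescaled tuning parameter, the noise level and the relative error by

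$$\tau_p=2\lambda p\gamma^k,\qquad\kappa_p=\frac{4\sigma^2|f'(\rho)|\,\gamma^{k-1}\log p}{n_e},\qquad\mathcal E_\lambda=\frac{\|\widehat{\mathbf w}_\lambda-\mathbf w_\lambda^*\|}{\|\mathbf w^*_\lambda\|}.$$

For $\tau>0$, let $t(\tau)\in\mathbb R$ solve $\sum_{r\le s}(\beta_r-t)_+=\tau$. For $\kappa\ge0$, set

$$\theta_r(\tau,\kappa)=\tau^{-1}\big(\beta_r-\max\{t(\tau),\kappa\}\big)_+,\qquad r=1,\dots,p.$$

**Theorem 2.** *Let Assumptions 2–4 hold. In (i) and (ii), assume also that $k\ge2$ or that $\boldsymbol Z$ is Gaussian.*

*(i) Suppose $\tau_p\to\tau\in(0,\infty)$ and $\kappa_p\to\kappa\in[0,\infty]$. Then*

$$\mathcal E_\lambda\xrightarrow{P}0\iff\kappa\le\max\{t(\tau),0\}.$$

*More precisely, $\|\mathbf w^*_\lambda/p-\boldsymbol\theta(\tau,0)\|\to0$. If $\kappa<\infty$, then $\|\widehat{\mathbf w}_\lambda/p-\boldsymbol\theta(\tau,\kappa)\|\xrightarrow{P}0$. If $\kappa=\infty$, then $\widehat{\mathbf w}_\lambda$ vanishes on $S$ with probability tending to one.*

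*(ii) Suppose $\tau_p\to\infty$. Then*

$$\mathcal E_\lambda\xrightarrow{P}0\iff\frac{n_e}{p^{k-1}\min\{\tau_p+\log p,\ p/\tau_p\}}\to\infty.$$

*(iii) For each fixed $\tau_0>0$,*

$$\sup_{\lambda:\,\tau_p\ge\tau_0}\mathcal E_\lambda\xrightarrow{P}0\iff\frac{n_e}{p^{k-1/2}}\to\infty.$$

The required sample size is therefore not monotone in the penalty. It is largest at $\tau_p\asymp\sqrt p$. The proof also identifies when some choice of $\lambda$ selects the right variables.

**Corollary 1.** *Let Assumptions 2–4 hold, with $k\ge2$ or Gaussian $\boldsymbol Z$, and let $\kappa_p\to\kappa\in[0,\infty]$. The probability that $\widehat{\mathbf w}_\lambda$ has support $S$ for some $\lambda>0$ tends to one if $\kappa<\min_{r\le s}\beta_r$, and to zero if $\kappa>\min_{r\le s}\beta_r$.*

The polynomial sample sizes in Theorem 2 can be avoided without changing the target.

**Theorem 3.** *(i) Under Assumption 1, $\check{\mathbf w}_\lambda$ satisfies the upper bounds of Theorem 1 with $4$ in place of $3$.*

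*(ii) Let Assumptions 2–4 hold with $k\le\bar k$ and $\sup_p\max_r\mathbb EZ_r^{2k}<\infty$. If $n_e/\log p\to\infty$, then for each $\tau_0>0$,*

$$\sup_{\lambda:\,\tau_p\ge\tau_0}\frac{\|\check{\mathbf w}_\lambda-\mathbf w^*_\lambda\|}{\|\mathbf w^*_\lambda\|}\xrightarrow{P}0,$$

*uniformly over relabelings of the variables.*

*(iii) Fix $k$. Let Assumption 4 hold, let $\tau_p\to\tau\in(0,\infty)$, and suppose $n_e/\log p\not\to\infty$. There is a model satisfying the distributional assumptions of (ii), with $s=1$, such that every estimator $\bar{\mathbf w}$ has*

$$\limsup_{p\to\infty}\ \max_{\text{relabelings}}\mathrm P\big(\|\bar{\mathbf w}-\mathbf w^*_\lambda\|>\|\mathbf w^*_\lambda\|/2\big)\ge1/2.$$

## 4 Examples

**Explicit thresholds.** Take $f(x)=e^{-x}$, $\sigma=1$ and $\gamma=2p$, so that $\rho=1$. Table 1 evaluates the results when a single moment of order $k$ differs, by an amount $\delta$.

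Table 1: Critical values of $n_e$ for $\widehat{\mathbf w}_\lambda$. In every row, $n_e/\log p\to\infty$ suffices for uniform consistency of $\check{\mathbf w}_\lambda$.

| Difference | $\beta_r$, $r\le s$ | Selection (Corollary 1) | Uniform consistency |
|---|---|---|---|
| One mean, Gaussian noise | $2\delta^2/e$ | $2\delta^{-2}\log p$ | $n_e\gg p^{1/2}$ |
| One variance | $6\delta^2/e$ | $\tfrac43\delta^{-2}p\log p$ | $n_e\gg p^{3/2}$ |
| Mean of $x_1\cdots x_k$, $s=k\ge2$ | $2^k\delta^2/e$ | $2\delta^{-2}p^{k-1}\log p$ | $n_e\gg p^{k-1/2}$ |

The last row includes parity signals, for which the guarantee of Liu & Ruan (2020), for their procedure, is of order $p^{2(k-1)}\log p$.

**Covariance changes.** If the means agree and the covariance matrices differ by $E\ne0$, then $k=2$ and

$$\beta_r=2f''(\rho)\{2(E^2)_{rr}+E_{rr}\operatorname{tr}E\}.$$

This covers the Gaussian variance and correlation designs simulated in RMMD. The score of an important variable can be negative: $E=\operatorname{diag}(1,-1/4)$ gives $\beta_2<0$. By Corollary 1, exact selection then fails however fast $n_e$ grows, even though the weights can be estimated consistently.

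## 5 Conclusion

The accelerated regularized MMD weights are minimax optimal over arbitrary distributions. On sparse alternatives their consistency is characterized by Theorem 2, and screening reduces the required sample size to the optimal order. The high-dimensional results assume fixed sparsity, equal noise variances and a smooth kernel, so they exclude the Laplacian kernel. They do not cover $\tau_p\to0$, and we have not treated the nonconvex, unaccelerated estimator.

## A Appendix

### A.1 Auxiliary lemmas

Write $g=-f'$ and $\nu=\mathbf F-\mathbf G$. Constants $C$ do not depend on $n,m,p$ or the coordinate $r$. Lemmas 2–4 use Assumptions 2–4 and take $p$ large.

**Lemma 1.** *Let $\varphi$ be symmetric, with second moment at most $m_2$ under each of $\mathbf F\otimes\mathbf F$, $\mathbf G\otimes\mathbf G$ and $\mathbf F\otimes\mathbf G$. Suppose $\bar\varphi(\boldsymbol x)=\int\varphi(\boldsymbol x,\boldsymbol y)\nu(d\boldsymbol y)$ has variance at most $m_1$ under both $\mathbf F$ and $\mathbf G$. Then $\operatorname{Var}\mathbb U[\varphi]\le4m_1/n_e+4m_2/n_e^2$.*

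*Proof.* In the Hoeffding decomposition, the linear part of $\mathbb U[\varphi]$ is the centered version of $\frac2n\sum_i\bar\varphi(\boldsymbol X_i)-\frac2m\sum_j\bar\varphi(\boldsymbol Y_j)$. Its variance is at most $4m_1/n_e$. The three degenerate parts are orthogonal to it and to each other. Their total variance is at most $m_2\{\frac2{n(n-1)}+\frac2{m(m-1)}+\frac4{nm}\}\le4m_2/n_e^2$. $\square$

Let $\Lambda$ be the image of $z\mu(dz)\otimes N(\mathbf 0,I_p)$ under $(z,\boldsymbol\xi)\mapsto\boldsymbol\omega=\sqrt{2z/\gamma}\,\boldsymbol\xi$. Regard $\mathcal H=L^2(\Lambda;\mathbb C)$ as a real Hilbert space, and let $\phi(\boldsymbol x)\in\mathcal H$ be the function $\boldsymbol\omega\mapsto e^{i\boldsymbol\omega^\top\boldsymbol x}$. Then

$$K(\boldsymbol x,\boldsymbol y):=g(\|\boldsymbol x-\boldsymbol y\|^2/\gamma)=\langle\phi(\boldsymbol x),\phi(\boldsymbol y)\rangle.$$

Put $A_{r,j}=\int x_r^j\phi(\boldsymbol x)\nu(d\boldsymbol x)$ for $j=0,1,2$, and $A=A_{r,0}$. Since $\gamma\,\mathrm{df}_r=-(x_r-y_r)^2K$, expanding the square gives

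$$\gamma\int\mathrm{df}_r(\boldsymbol x,\boldsymbol y)\nu(d\boldsymbol y)=-\langle\phi(\boldsymbol x),\,x_r^2A-2x_rA_{r,1}+A_{r,2}\rangle,\tag{3}$$

$$\gamma d_r=2\|A_{r,1}\|^2-2\langle A_{r,2},A\rangle.\tag{4}$$

**Lemma 2.** *For $j=0,1,2$, we have $\|A_{r,j}\|^2\le C\gamma^{j-k}$ if $r\le s$, and $\|A_{r,j}\|^2\le C\gamma^{-k}$ if $r>s$. Moreover, $\|\gamma^k\mathbf d-\boldsymbol\beta\|\to0$.*

*Proof.* Let $\Delta$ be the difference of the characteristic functions of $\boldsymbol U_1$ and $\boldsymbol U_2$, and let $\chi$ be the characteristic function of $\boldsymbol Z$. With $\mathbf u=\boldsymbol\omega_S$, we have $A(\boldsymbol\omega)=\Delta(\mathbf u)\chi(\boldsymbol\omega)$ and $A_{r,j}=(-i\partial_r)^jA$.

The derivatives of $\Delta$ up to order $\max(8,2k)$ are bounded, and its Taylor polynomial of degree $k$ is $i^kH$. Hence, for $j\le2$,

$$|\partial_r^j\Delta(\mathbf u)|\le C\min(1,\|\mathbf u\|)^{(k-j)_+},\qquad|\partial_r^j\chi|\le C.$$

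By the product rule, $|A_{r,j}|\le C\|\mathbf u\|^{(k-j)_+}$ for $r\le s$, and $|A_{r,j}|\le C\|\mathbf u\|^k$ for $r>s$. Since $\int\|\mathbf u\|^ad\Lambda\le C_a\gamma^{-a/2}$ for $a\ge0$, the norm bounds follow. By (4), $|\gamma^kd_r|\le C/\gamma$ for $r>s$. These coordinates therefore have total $\ell_2$ norm $O(p^{-1/2})$.

For $r\le s$, equation (4) reads $\gamma d_r=\int\partial_r^2|A|^2\,d\Lambda$. We have $|\partial_r^2|\Delta|^2|\le C\|\mathbf u\|^{2k-2}$ and $|\chi(\boldsymbol\omega)-\chi(\mathbf 0,\boldsymbol\omega_{S^c})|\le C\|\mathbf u\|$. The product rule then gives

$$\partial_r^2|A|^2=(\partial_r^2|\Delta|^2)(\mathbf u)\,|\chi(\mathbf 0,\boldsymbol\omega_{S^c})|^2+O(\|\mathbf u\|^{2k-1}).$$

Given $z$, the vectors $\boldsymbol\omega_S$ and $\boldsymbol\omega_{S^c}$ are independent. Therefore

$$\gamma^kd_r=\int z\;\mathbb E\Big[\gamma^{k-1}(\partial_r^2|\Delta|^2)\big(\sqrt{2z/\gamma}\,\boldsymbol\xi_S\big)\Big]\;\mathbb E\Big[e^{-z\|\boldsymbol Z_{S^c}-\boldsymbol Z'_{S^c}\|^2/\gamma}\Big]\mu(dz)+O(\gamma^{-1/2}).$$

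The Taylor polynomial of $|\Delta|^2$ of degree $2k$ is $H^2$. So the first expectation, which is bounded by $Cz^{k-1}$ in absolute value, tends to

$$(2z)^{k-1}\mathbb E[\partial_r^2(H^2)(\boldsymbol\xi_S)]=(2z)^{k-1}\mathbb E[(\xi_r^2-1)H(\boldsymbol\xi_S)^2].$$

The second expectation tends to $e^{-z\rho}$ by Assumption 3. As $\int z^ke^{-z\rho}\mu(dz)=|f^{(k)}(\rho)|$, dominated convergence gives $\gamma^kd_r\to\beta_r$. $\square$

Set

$$h=\gamma^{k-1}/n_e,\qquad\rho_p=2\operatorname{tr}\Sigma/\gamma,\qquad c_p=2\sigma^2g(\rho_p).$$

Then $\rho_p\to\rho$, $c_p\to2\sigma^2g(\rho)>0$, and $\kappa_p=(2+o(1))c_ph\log p$. Let $\bar X_r,\bar Y_r$ be the sample means and $S_{X,r}^2,S_{Y,r}^2$ the unbiased sample variances. For $r>s$, define

$$W_r=\frac{\sqrt{n_e}(\bar X_r-\bar Y_r)}\sigma,\qquad V_r=\frac{n_e}{\sigma^2}\Big(\frac{S_{X,r}^2}n+\frac{S_{Y,r}^2}m\Big),\qquad Q_r=W_r^2-V_r.$$

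Put $Q_r=0$ for $r\le s$. For $r>s$, the moment bounds give $\mathbb EV_r=1$, $\operatorname{Var}V_r\le C/n_e$, $\mathbb EQ_r=0$ and $\mathbb EQ_r^2\le C$.

**Lemma 3.** $\mathbb E\|\gamma^k(\hat{\mathbf d}-\mathbf d)-c_ph\mathbf Q\|^2\le C(h+h^2)$.

*Proof.* Let $\boldsymbol x,\boldsymbol y$ be independent, each with law $\mathbf F$ or $\mathbf G$, and put $R=\|\boldsymbol x-\boldsymbol y\|^2/\gamma-\rho_p$. The signals affect only $s$ coordinates, all with bounded eighth moments. Assumption 3 thus gives

$$\mathbb ER^4\le C/p^2.\tag{5}$$

We first show that

$$\operatorname{Var}\langle a,\phi(\boldsymbol x)\rangle\le C\|a\|^2/p\qquad\text{for all }a\in\mathcal H.\tag{6}$$

Assume the variance is positive, and let $\zeta(\boldsymbol x)$ be the standardized version of $\langle a,\phi(\boldsymbol x)\rangle$. Let $\boldsymbol y$ have the same law as $\boldsymbol x$. The variance equals

$$\langle a,\mathbb E[\zeta(\boldsymbol x)\phi(\boldsymbol x)]\rangle^2\le\|a\|^2\,\mathbb E[\zeta(\boldsymbol x)\zeta(\boldsymbol y)K(\boldsymbol x,\boldsymbol y)].$$

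Since $g''$ is bounded, $K=g(\rho_p)+g'(\rho_p)R+O(R^2)$. Terms depending on only one of $\boldsymbol x,\boldsymbol y$ contribute nothing, because $\mathbb E\zeta=0$. The last expectation is therefore at most

$$2|g'(\rho_p)|\,\|\mathbb E[\zeta(\boldsymbol x)\boldsymbol x]\|^2/\gamma+C(\mathbb ER^4)^{1/2}.$$

Now $\|\mathbb E[\zeta(\boldsymbol x)\boldsymbol x]\|^2\le\|\operatorname{Cov}\boldsymbol x\|_{\rm op}\le C$, so (5) gives (6).

Since $\|\phi\|^2=g(0)$, inequality (6) shows that the function in (3) has variance at most $C(\|A\|^2+\|A_{r,1}\|^2+\|A_{r,2}\|^2/p)$. By Lemma 2, this is at most $C\gamma^{1-k}$ for $r\le s$ and at most $C\gamma^{-k}$ for $r>s$.

For $r\le s$, the kernel $\gamma\,\mathrm{df}_r$ has bounded second moments. Lemma 1 gives

$$\operatorname{Var}(\gamma\hat d_r)\le C\big(\gamma^{1-k}/n_e+1/n_e^2\big).$$

For $r>s$, put $\varphi_r=-(x_r-y_r)^2\{K-g(\rho_p)\}$. Direct calculation gives $\mathbb U[-(x_r-y_r)^2]=2\sigma^2Q_r/n_e$, so

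$$\gamma\hat d_r=\mathbb U[\varphi_r]+c_pQ_r/n_e,\qquad\mathbb E\,\mathbb U[\varphi_r]=\gamma d_r.$$

The $r$-th marginals of $\mathbf F$ and $\mathbf G$ agree, so $\bar\varphi_r$ equals the function in (3). Also, $\mathbb E\varphi_r^2\le C\,\mathbb E[(x_r-y_r)^4R^2]\le C/p$ by (5) and Cauchy–Schwarz. Lemma 1 gives

$$\operatorname{Var}\mathbb U[\varphi_r]\le C\big(\gamma^{-k}/n_e+1/(pn_e^2)\big).$$

Sum over $r$, multiply by $\gamma^{2k-2}$, and use $\gamma\asymp p$. $\square$

Let $\pi(x)=\mathrm P(|N(0,1)|>x)$. Let $q=p-s$ if $\boldsymbol Z$ is Gaussian, and $q=\min(p-s,\lfloor n_e\rfloor)$ otherwise. In both cases $q\to\infty$.

**Lemma 4.** *Let $J=J_p\subseteq S^c$ be any sets of size $q$, and let $N(x)=\#\{r\in J:|W_r|>x\}$.*

*(a) If $x=x_p\ge1$ and $q\pi(x)\to\infty$, then $N(x)/\{q\pi(x)\}\xrightarrow{P}1$ and $\sum_{r\in J}(W_r^2-x^2)_+^2=O_P(q\pi(x))$.*

*(b) $\max_{r\in J}V_r=O_P(1+\log q/n_e)$.*

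*(c) For each fixed $j$, the $j$-th largest of $(Q_r)_{r\in J}$ is $(2+o_P(1))\log q$.*

*Proof.* We use Lindeberg's replacement method with relative errors. Put $L=\log^3q$, and for $a\ge0$ let

$$\psi_a(y)=\frac1{1+e^{-L(y-a)}}+\frac1{1+e^{L(y+a)}}.$$

This function is even, takes values in $(0,1]$, and satisfies $|\psi_a^{(j)}|\le L^j\psi_a$ for $j\le3$.

*Truncation.* Write $W_r=\sum_{i=1}^{n+m}\zeta_{ir}$, with one centered summand per observation. Then $\sum_i\mathbb E|\zeta_{ir}|^j\le Cn_e^{1-j/2}$ for $2\le j\le8$. In the Gaussian case set $\tilde W_r=W_r$. Otherwise set $\tilde\zeta_{ir}=\zeta_{ir}\mathbb 1(|\zeta_{ir}|\le1/L)$ and $\tilde W_r=\sum_i\tilde\zeta_{ir}$. Markov's inequality gives $\mathrm P(\tilde{\mathbf W}_J\ne\mathbf W_J)\le CqL^8n_e^{-3}\to0$.

*Replacement.* Fix $r,r'\in J$, possibly equal. Let $(G,G')$ be a standard normal pair with correlation $\varrho_{rr'}=\Sigma_{rr'}/\sigma^2$. Let $\Psi(y,y')$ be either $\psi_a(y)$ or $\psi_a(y)\psi_a(y')$. We claim that, uniformly in $a,r,r'$,

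$$\mathbb E\Psi(\tilde W_r,\tilde W_{r'})=(1+o(1))\,\mathbb E\Psi(G,G').\tag{7}$$

This is exact in the Gaussian case. Otherwise, put $\boldsymbol\zeta_i=(\zeta_{ir},\zeta_{ir'})$, define $\tilde{\boldsymbol\zeta}_i$ likewise, and let $\boldsymbol g_i$ be independent centered Gaussian vectors with the covariances of the $\boldsymbol\zeta_i$. The numbers $\epsilon_i=L^3\mathbb E\|\boldsymbol\zeta_i\|^3$ satisfy $\sum_i\epsilon_i\le CL^3/\sqrt{n_e}\to0$.

The derivative bounds imply $\Psi(\mathbf y+\mathbf u)\le\Psi(\mathbf y)e^{2L\|\mathbf u\|}$. So the remainder after the quadratic Taylor polynomial at $\mathbf y$ is at most $C\Psi(\mathbf y)L^3\|\mathbf u\|^3e^{2L\|\mathbf u\|}$. Its expectation is $O(\epsilon_i)\Psi(\mathbf y)$ for $\mathbf u=\tilde{\boldsymbol\zeta}_i$, by truncation. The same holds for $\mathbf u=\boldsymbol g_i$, since $L^2\mathbb E\|\boldsymbol g_i\|^2\le\epsilon_i^{2/3}\le1$. Truncation changes first moments by $O(\epsilon_i/L)$ and second moments by $O(\epsilon_i/L^2)$. Hence both $\mathbb E\Psi(\mathbf y+\tilde{\boldsymbol\zeta}_i)$ and $\mathbb E\Psi(\mathbf y+\boldsymbol g_i)$ equal

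$$\Psi(\mathbf y)+\tfrac12\operatorname{tr}\{\nabla^2\Psi(\mathbf y)\operatorname{Cov}\boldsymbol\zeta_i\}+O(\epsilon_i)\Psi(\mathbf y).$$

The middle term is $O(\epsilon_i^{2/3})\Psi(\mathbf y)$, so the ratio of the two expectations is $1+O(\epsilon_i)$, uniformly in $\mathbf y$. Replacing the summands one at a time proves (7).

*Counting.* Let $\delta=1/\log q$ and $1\le x\le2\sqrt{\log q}$. Then

$$(1-e^{-L\delta})\mathbb 1(|y|>x)\le\psi_{x-\delta}(y),\qquad\psi_{x+\delta}(y)\le\mathbb 1(|y|>x)+2e^{-L\delta}.$$

Uniformly in this range, $e^{-L\delta}=o(\pi(x))$ and $\pi(x\pm2\delta)/\pi(x)\to1$. The same inequalities at $x\pm2\delta$ thus give $\mathbb E\psi_{x\pm\delta}(G)=(1+o(1))\pi(x)$.

The Hermite expansion of $\psi_a$ has no odd terms, and $\psi_a^2\le\psi_a$. Therefore

$$\mathbb E[\psi_a(G)\psi_a(G')]\le\{\mathbb E\psi_a(G)\}^2+\varrho_{rr'}^2\,\mathbb E\psi_a(G).$$

Also $\sum_{r,r'\in J}\varrho_{rr'}^2\le q\|\Sigma\|_{\rm op}/\sigma^2$. Let $\tilde N$ be the count $N$ computed from $\tilde{\mathbf W}$. By (7), uniformly in the range of $x$,

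$$\mathbb E\tilde N(x)=(1+o(1))q\pi(x),\qquad\mathbb E\tilde N(x)^2\le(1+o(1))q^2\pi(x)^2+Cq\pi(x).\tag{8}$$

Since $\pi(x)\le e^{-x^2/2}$, the first relation gives $\max_JW_r^2\le(2+o_P(1))\log q$.

*Conclusion.* In (a), $x\le\sqrt{2\log q}$ eventually, so (8) and Chebyshev's inequality give the first claim. With probability tending to one,

$$\sum_{r\in J}(W_r^2-x^2)_+^2=\int_0^{4\log q-x^2}2u\,\tilde N\big(\sqrt{x^2+u}\big)\,du.$$

The integral has expectation $O(q\pi(x))$, by (8) and $\pi(\sqrt{x^2+u})\le e^{-u/2}\pi(x)$. This proves (a).

For (b) in the non-Gaussian case, use $\sum_{r\in J}\operatorname{Var}V_r\le Cq/n_e\le C$. In the Gaussian case, $V_r$ is a convex combination of $\chi^2_{n-1}/(n-1)$ and $\chi^2_{m-1}/(m-1)$ variables. Apply $\mathrm P(\chi_j^2>2j+3u)\le e^{-u}$ with $u=2\log q$.

For (c), combine the upper bound on $\max_JW_r^2$, part (a) at $x^2=(2-\epsilon)\log q$ for each $\epsilon\in(0,1)$, and part (b). $\square$

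### A.2 Proofs of the theorems

*Proof of Theorem 1.* The upper bound adapts the bounded-difference argument of Gretton et al. (2012). With $u=\|\boldsymbol x-\boldsymbol y\|^2/\gamma>0$, we have $\sum_r|\mathrm{df}_r(\boldsymbol x,\boldsymbol y)|=u|f'(u)|\le B$. So replacing one $\boldsymbol X_i$ moves $\hat{\mathbf d}$ by at most $8B/n$ in norm, and replacing one $\boldsymbol Y_j$ moves it by at most $8B/m$. The squares of these bounds sum to $64B^2/n_e$.

The Efron–Stein inequality, summed over coordinates, gives $\mathbb E\|\hat{\mathbf d}-\mathbf d\|^2\le32B^2/n_e$. McDiarmid's inequality (see Boucheron et al., 2013, for both) then gives, with probability at least $1-\delta$,

$$\|\hat{\mathbf d}-\mathbf d\|\le\sqrt{32}\,B\big(1+\sqrt{\log(1/\delta)}\big)/\sqrt{n_e}.$$

Both upper bounds follow from (1), since $\Pi_p$ is 1-Lipschitz and its range has diameter $\sqrt2p$.

For the lower bound we use Le Cam's two-point method (Tsybakov, 2009). Assume $B_->0$ and, by symmetry, $n\le m$. Choose $u>0$ with $a:=ug(u)\ge B_-/2$. Then $ug(2u)\le B_-/2\le a$.

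Let $\mathbf G$ be the point mass at zero. Let $\mathbf F_\epsilon$ put masses $\pi_1=(1+\epsilon)/2$ and $\pi_2=(1-\epsilon)/2$ at $\sqrt{u\gamma}\,\mathbf e_1$ and $\sqrt{u\gamma}\,\mathbf e_2$. Then

$$d_r=2\pi_ra-2\pi_1\pi_2ug(2u)\ge0\quad(r=1,2),\qquad d_r=0\quad(r>2).$$

Take $\epsilon=(8n)^{-1/2}$. If $w_2^*>0$, then $w_1^*-w_2^*=a\epsilon/\lambda$. Otherwise $\mathbf w^*_\lambda=p\mathbf e_1$. Replacing $\epsilon$ by $-\epsilon$ exchanges the first two weights, so the two targets are at distance $D\ge\sqrt2\min(p,a\epsilon/\lambda)$.

The Kullback–Leibler divergence between the two data laws is $n\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4n\epsilon^2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two risks of any estimator therefore sum to at least $D/2$. Since $n\le2n_e$, the larger risk is at least $\frac{\sqrt2}4\min\{p,B_-/(8\lambda\sqrt{n_e})\}$, which implies the stated bound. $\square$

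*Proof of Theorem 2 and Corollary 1.* Put

$$\hat{\mathbf v}=\gamma^k\hat{\mathbf d},\qquad\mathbf v=\boldsymbol\beta+c_ph\mathbf Q,\qquad\hat{\mathbf y}=\Pi_{\tau_p}(\hat{\mathbf v}),\qquad\mathbf y=\Pi_{\tau_p}(\mathbf v),\qquad\mathbf y^*=\Pi_{\tau_p}(\gamma^k\mathbf d).$$

Let $\hat t$ and $t_p$ be the thresholds of $\hat{\mathbf y}$ and $\mathbf y$. By (1), $\hat{\mathbf y}=\tau_p\widehat{\mathbf w}_\lambda/p$ and $\mathbf y^*=\tau_p\mathbf w^*_\lambda/p$, so $\mathcal E_\lambda=\|\hat{\mathbf y}-\mathbf y^*\|/\|\mathbf y^*\|$. Lemmas 2 and 3, together with $\sqrt h\le h\sqrt p+p^{-1/2}$, give

$$\|\hat{\mathbf v}-\mathbf v\|=O_P(h+\sqrt h)+o(1),\qquad\|\hat{\mathbf v}-\gamma^k\mathbf d\|=O_P(h\sqrt p+p^{-1/2}).\tag{9}$$

**Step 1: the target.** By Lemma 2, $\|\mathbf y^*-\Pi_{\tau_p}(\boldsymbol\beta)\|\to0$ uniformly in $\tau_p$. Let $\tau_*=\sum_r(\beta_r)_+$. If $\tau_p\le\tau_*$, then $\Pi_{\tau_p}(\boldsymbol\beta)$ is supported on $S$, so its norm lies between $\tau_p/\sqrt s$ and $\tau_*$. Otherwise its coordinates are $(\beta_r+b)_+$, where

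$$(\tau_p-\tau_*)/p\le b\le\tau_p/(p-s).\tag{10}$$

Its norm then lies between $\max\{\max_r\beta_r,\ \tau_p/\sqrt p\}$ and $\|\boldsymbol\beta\|+b\sqrt p$. Hence, uniformly over $\tau_p\ge\tau_0$,

$$\|\mathbf y^*\|\asymp1+\tau_p/\sqrt p,\qquad\mathcal E_\lambda\le\frac{O_P(h\sqrt p+p^{-1/2})}{1+\tau_p/\sqrt p}.\tag{11}$$

**Step 2: $\tau_p/\sqrt p$ bounded away from zero.** Here the condition in (ii) is equivalent to $hp/\tau_p\to0$, and (11) shows that it is sufficient.

Conversely, suppose $\mathcal E_\lambda\xrightarrow{P}0$, while $hp/\tau_p$ is bounded away from zero along a subsequence. On that subsequence, (10) gives $b\sim\tau_p/p\le Ch$, and $h\sqrt p$ is bounded away from zero. By Step 1 and (9),

$$\sum_{r>s}(\hat y_r-b)^2=o_P(pb^2),\qquad\|\hat{\mathbf v}-\mathbf v\|^2=o_P(ph^2).$$

Fix $\epsilon\in(0,1)$. All but $o_P(p)$ indices $r>s$ satisfy $|\hat y_r-b|\le\epsilon b$ and $|\hat v_r-v_r|\le\epsilon h$. For these indices $\hat y_r>0$, so $\hat v_r=\hat y_r+\hat t$. Their values $Q_r$ therefore lie in one interval of length $C\epsilon$, which is at most $1$ for small $\epsilon$.

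On the other hand, Lemma 4(a) holds for every sequence of sets $J$. For fixed $x\ge1$, it thus gives $\max_J\mathbb E|N(x)/q-\pi(x)|\to0$. Averaging over $J$ shows that the fraction of all $r>s$ with $|W_r|>x$ tends to $\pi(x)$ in probability. Also, $0\le V_r\le3/2$ for all but $o_P(p)$ indices. Taking $x=1$ and $x=2$, we find a positive fraction of indices with $Q_r\le1$ and a positive fraction with $Q_r\ge5/2$. This is a contradiction, so the condition is necessary.

This also proves (iii). Sufficiency follows from (11), and necessity follows by taking $\tau_p=\sqrt p$.

**Step 3: the largest noise score.** From now on, $k\ge2$ or $\boldsymbol Z$ is Gaussian. Put $\ell=h\log q$. Then

$$h\to0\ \Longrightarrow\ q=p-s\text{ eventually},\qquad h\log p\to\infty\ \Longrightarrow\ \ell\to\infty.\tag{12}$$

Both implications are immediate for Gaussian $\boldsymbol Z$. For $k\ge2$, the first holds because $h\to0$ forces $n_e/p\to\infty$. For the second, either $n_e\ge\sqrt p$ and $\log q\ge\frac13\log p$, or else $h\ge\sqrt p/C$.

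Since $q\to\infty$, we have $h+\sqrt h=o(1+\ell)$. By (9) and Lemma 4(c),

$$\max_{r\le s}|\hat v_r-\beta_r|=o_P(1+\ell),\qquad\max_{r>s}\hat v_r\ge2c_p\ell-o_P(1+\ell).\tag{13}$$

**Step 4: part (i) and the corollary.** Let $\kappa<\infty$. Then $h\to0$, so $q=p-s$ and $\|\hat{\mathbf v}-\mathbf v\|=o_P(1)$. By Lemma 4(c), for each fixed $j$ the $j$-th largest of $(v_r)_{r>s}$ tends to $\kappa$ in probability.

Put $\Phi(x)=\sum_r(v_r-x)_+$ and $t^*=\max\{t(\tau),\kappa\}$. Consider a fixed $x\ne t^*$.

- If $x>t^*$, then $\Phi(x)=\sum_{r\le s}(\beta_r-x)_+<\tau$ with probability tending to one.
- If $x<t(\tau)$, then $\Phi(x)\ge\sum_{r\le s}(\beta_r-x)_+>\tau$.
- If $x<\kappa$, then $\Phi(x)\to\infty$ in probability.

Since $\Phi$ is nonincreasing and $\Phi(t_p)=\tau_p\to\tau$, we obtain $t_p\xrightarrow{P}t^*$. The coordinates $(y_r)_{r>s}$ have sum at most $\tau_p$ and maximum $o_P(1)$, so their $\ell_2$ norm is $o_P(1)$. Thus $\|\hat{\mathbf y}-\tau\boldsymbol\theta(\tau,\kappa)\|\xrightarrow{P}0$. The same argument with $\boldsymbol\beta$ in place of $\mathbf v$ gives $\|\mathbf y^*-\tau\boldsymbol\theta(\tau,0)\|\to0$, whatever the sample sizes.

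Since $\max\{t(\tau),0\}<\max_r\beta_r$, the vector $\boldsymbol\theta(\tau,0)$ is nonzero. Comparing largest coordinates shows that $\boldsymbol\theta(\tau,\kappa)=\boldsymbol\theta(\tau,0)$ exactly when $\kappa\le\max\{t(\tau),0\}$.

If $\kappa=\infty$, then (12) and (13) give $\max_{r>s}\hat v_r-\max_{r\le s}\hat v_r\to\infty$ in probability. Since $\hat t\ge\max_r\hat v_r-\tau_p$, we have $\hat{\mathbf y}_S=\mathbf 0$ with probability tending to one, and consistency fails. This proves (i).

By the threshold formula, some $\lambda$ gives support $S$ if and only if $\min_{r\le s}\hat v_r>\max_{r>s}\hat v_r$. The limits just obtained for $\hat{\mathbf v}$ prove Corollary 1.

**Step 5: $\tau_p\to\infty$ and $\tau_p/\sqrt p\to0$.** By passing to subsequences, this is the only case of (ii) that remains after Step 2. We must show that consistency is equivalent to $h(\tau_p+\log p)\to0$. By (10), $\|\mathbf y^*-\boldsymbol\beta_+\|\to0$, where $\boldsymbol\beta_+$ is the coordinatewise positive part. So consistency means $\|\hat{\mathbf y}-\boldsymbol\beta_+\|\xrightarrow{P}0$.

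First, consistency implies $h\log p\to0$. To see this, let $r_0$ maximize $\beta_r$. Then $\hat y_{r_0}\xrightarrow{P}\beta_{r_0}>0$ and $\max_{r>s}\hat y_r\xrightarrow{P}0$. Hence

$$\max_{r>s}\hat v_r\le\hat t+o_P(1)=\hat v_{r_0}-\beta_{r_0}+o_P(1).$$

By (13) this forces $\ell=o(1+\ell)$, that is, $\ell\to0$. Then (12) gives $h\log p\to0$.

We may therefore assume $h\log p\to0$, and it remains to show that consistency is equivalent to $h\tau_p\to0$. Under this assumption,

$$q=p-s,\qquad\|\hat{\mathbf y}-\mathbf y\|=o_P(1),\qquad\max_{r>s}V_r=O_P(1).$$

If $hp/\tau_p$ is bounded, then $h\sqrt p\to0$. In that case $h\tau_p\to0$, and consistency holds by (11). Passing to subsequences again, we may assume $hp/\tau_p\to\infty$.

Define $x$ by $q\pi(x)=2\tau_p/(c_ph)$. Then $x\to\infty$ and $q\pi(x)\to\infty$. Given $\epsilon>0$, choose a constant $M_0$ such that $\max_{r>s}V_r\le M_0$ with probability at least $1-\epsilon$. Work on this event and on $\{N(x)\ge q\pi(x)/2\}$, whose probability tends to one. Put $x_0^2=x^2-M_0-1$. Every $r>s$ with $|W_r|>x$ has $Q_r\ge x_0^2+1$, so

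$$\sum_r(v_r-c_phx_0^2)_+\ge c_phN(x)\ge\tau_p.$$

Thus $t_p\ge c_phx_0^2>0$. It follows that

$$y_r\le c_ph(W_r^2-x_0^2)_+\quad(r>s),\qquad\sum_{r>s}y_r\ge\tau_p-\tau_*>0.$$

At most $N(x_0)$ of these coordinates are nonzero. By Cauchy–Schwarz,

$$\frac{(\tau_p-\tau_*)^2}{N(x_0)}\le\|\mathbf y_{S^c}\|^2\le c_p^2h^2\sum_{r>s}(W_r^2-x_0^2)_+^2.$$

Since $\pi(x_0)/\pi(x)\to e^{(M_0+1)/2}$, Lemma 4(a) shows that the left side is at least $h\tau_p/C$ with probability tending to one, and that the right side is $O_P(h\tau_p)$. Here the constants may depend on $M_0$.

Finally, some $y_r$ with $r>s$ is positive, so $0<t_p<\max_{r>s}v_r=O_P(h\log p)$. Hence $\|\mathbf y_S-(\boldsymbol\beta_+)_S\|=o_P(1)$ on our event. As $\epsilon$ is arbitrary, $\|\mathbf y-\boldsymbol\beta_+\|\xrightarrow{P}0$ if and only if $h\tau_p\to0$. $\square$

*Proof of Theorem 3.* (i) By construction, $\|\check{\mathbf d}-\mathbf d\|\le\|\hat{\mathbf d}-\mathbf d\|+B/\sqrt{n_e}$. The proof of Theorem 1 applies, because $(\sqrt{32}+1)/2<4$.

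(ii) The algorithm is equivariant under relabeling, so we may take $S=\{1,\dots,s\}$. Let $D_\alpha=\mathbb E\boldsymbol X_1^\alpha-\mathbb E\boldsymbol Y_1^\alpha$. By the binomial formula and Assumption 2, $D_\alpha=0$ for $|\alpha|<k$, and $\sum_{|\alpha|=k}D_\alpha\mathbf u^\alpha/\alpha!=H(\mathbf u_S)$. In particular, the nonzero $D_\alpha$ with $|\alpha|\le k$ are finitely many fixed numbers.

By Hölder's inequality, the monomials of degree at most $k$ have uniformly bounded variances. By Chebyshev's inequality, each block mean is within $C\sqrt{\log p/n_e}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-M/8}\le p^{-\bar k-1}$. There are at most $kp^k$ monomials to consider. So, with probability tending to one,

$$\max_{1\le|\alpha|\le k}|\hat D_\alpha-D_\alpha|\le C\eta^2.$$

Since $\eta\to0$, on this event we eventually have $\hat k=k$, and exactly the nonzero coefficients of $H$ are retained. Their estimates converge, and $\hat\rho\xrightarrow{P}\rho$ by (5). Hence $\|\gamma^k\tilde{\mathbf d}-\boldsymbol\beta\|\xrightarrow{P}0$, and Lemma 2 gives $\gamma^k\|\tilde{\mathbf d}-\mathbf d\|\xrightarrow{P}0$.

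By Lemma 3, $\|\hat{\mathbf d}-\mathbf d\|=\gamma^{-k}O_P(h\sqrt p+\sqrt h)=o_P(n_e^{-1/2})$. So $\mathbf d$ lies in the ball of step 4 of the algorithm with probability tending to one. On that event $\|\check{\mathbf d}-\mathbf d\|\le\|\tilde{\mathbf d}-\mathbf d\|$. The relative error is at most $\gamma^k\|\check{\mathbf d}-\mathbf d\|/\|\mathbf y^*\|$, and by (11) the denominator is bounded below uniformly over $\tau_p\ge\tau_0$.

(iii) By scaling, take $\sigma=1$. Passing to a subsequence and using the symmetry between the samples, assume $n\le C_1\log p$.

Let $\boldsymbol Z$ have first coordinate zero and independent standard normal remaining coordinates. Let $U_2$ have the standard normal density $\varphi_0$. Let $U_1$ have density $\varphi_0+\epsilon P_k\mathbb 1_{[-1,1]}$, where $P_k$ is the Legendre polynomial of degree $k$. For a small fixed $\epsilon>0$ this is a density, and its moments first differ from the normal moments at order $k$. Its Kullback–Leibler divergence from $\varphi_0$ is at most $\epsilon^2\int_{-1}^1P_k^2/\varphi_0$. Choose $\epsilon$ so that this is at most $1/(2C_1)$.

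Let $\mathrm P_j$ be the law of the data when the important variable is moved to position $j$. Each $\mathrm P_j$ has divergence at most $\frac12\log p$ from the law under which all observations are standard normal. By Fano's inequality, every rule for identifying $j$ has maximal error probability at least

$$1-\frac{\frac12\log p+\log2}{\log p}\longrightarrow\frac12.$$

By Theorem 2(i), the target $\mathbf w^*_\lambda/p$ under $\mathrm P_j$ is within $o(1)$ of $\theta_1(\tau,0)\mathbf e_j$, uniformly in $j$, and $\theta_1(\tau,0)>0$. For large $p$, the balls of radius $\|\mathbf w^*_\lambda\|/2$ around the $p$ targets are therefore disjoint. An estimator with relative error at most $1/2$ identifies $j$, and the claim follows. $\square$
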